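# Analytical solutions to Toeplitz-plus-Hankel eigenvalue problems: a larger family and a converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng solved four sets of generalized eigenvalue problems (GEVPs) $Ay=\lambda By$ whose matrices are banded symmetric Toeplitz matrices with Hankel corners. Their eigenvalues are samples of the ratio of the two symbols on a uniform grid. We embed these sets in a family of Toeplitz-plus-Hankel problems with arbitrarily many free complex parameters and analytical eigenpairs, for every bandwidth.

We then prove a converse for regular pencils with arbitrary fixed symmetric corner blocks, assuming a generic nonresonance condition on the symbols. Either the problem reduces to our family by congruences and deflations in the corners, or, for every $\epsilon>0$, only $O(n^\epsilon)$ distinct eigenvalues in dimension $n$ are samples at rational multiples of $\pi$. Under these assumptions, and up to these operations, Deng's four sets are the only persymmetric problems of the first kind. The uncorrected Dirichlet matrices of isogeometric analysis (IGA), with maximal smoothness on uniform meshes, are of the second kind in every degree at least three.

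## 1 Introduction

For $u\ne0$, the tridiagonal matrix

$$
X=\begin{bmatrix}u&1\\1&0&1\\&\ddots&\ddots&\ddots\\&&1&0&1\\&&&1&u^{-1}\end{bmatrix}_{n\times n}
$$

has the eigenvalues $2\cos(j\pi/n)$, $j=1,\dots,n-1$, and $u+u^{-1}$; see [9]. Closed formulas are also classical when both corner entries belong to $\{0,1,-1\}$ [13]. Polynomials in such a matrix are Toeplitz-plus-Hankel [15] and form the $\tau$ algebras of [2, 3]. Matrices of this type describe finite difference, finite element and spline discretizations of the Laplacian.

Deng [5, Theorems 2.1–2.4] considered GEVPs with Toeplitz coefficients $\alpha_l,\beta_l$ of any bandwidth $m$. For four choices of Hankel corners, he obtained

$$
\lambda_j=\frac{\alpha_0+2\sum_{l=1}^m\alpha_l\cos(l\theta_j)}{\beta_0+2\sum_{l=1}^m\beta_l\cos(l\theta_j)},\tag{1.1}
$$

where the $\theta_j$ are equally spaced rational multiples of $\pi$. In [6] he allowed different choices at the two ends, which leads to sixteen combinations. Lamsahel, Manni, Ratnani, Serra-Capizzano and Speleers [11] showed that outlier-free spline spaces produce such matrices in every degree. For the uncorrected Dirichlet IGA matrices, (1.1) is known in degrees one and two [8]. For general corners, Trench's method [18] and its extension by Cobanera, Alase, Ortiz and Viola [4] give a determinantal equation of fixed size, but they do not decide whether its roots have the form (1.1).

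We know of no earlier description of all the corners that lead to (1.1). This paper gives one for symmetric matrices with nonresonant symbols.

* Theorems 2.1 and 2.2 attach a Hankel corner to a polynomial and solve the resulting GEVPs. The four sets of [5] correspond to the divisors of $1-z^2$, and $X$ corresponds to linear polynomials. Our polynomials may have any degree.
* Theorem 2.5 shows that, for regular symmetric pencils with nonresonant symbols, this family is complete up to elementary operations in the corners. Its hypothesis concerns only eigenvalues. It asks only that $n^\epsilon$ of them have the form (1.1), at arbitrary rational multiples of $\pi$, for infinitely many $n$.

Several ingredients come from earlier work. Our polynomials $P_j$ are of Bernstein–Szegő type [16, §2.6], and van Diejen and Emsiz [7] glued two such families to diagonalize finite Jacobi matrices. Hankel matrices built from a reflection coefficient are familiar from discrete scattering theory [10]. Related Toeplitz-plus-Hankel determinants were studied by Basor and Ehrhardt [1]. Ostafe and Shparlinski [14] used Galois conjugation and dominant roots to study parametric recurrences at roots of unity. We combine that idea with exponential sums, which allows any number of dominant roots.

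Section 2 contains the construction, the converse and the polynomial case. Section 3 treats persymmetric, Toeplitz and IGA matrices. Section 4 discusses the scope of the results.

## 2 Main results

### 2.1 Notation and problem statement

Matrices are complex, and *symmetric* means $A^T=A$. We write $\iota^2=-1$, and $J$ is the matrix that reverses the order of the coordinates. Throughout, $x=z+z^{-1}$ and $\tilde p(z)=p(1/z)$. The constant term of a Laurent expansion at $z=0$ is denoted by $\mathrm{CT}$.

A *symbol* of bandwidth at most $m$ is a polynomial in $x$,

$$
a(x)=\alpha_0+\sum_{l=1}^m\alpha_l(z^l+z^{-l}).
$$

We put $\alpha_l=0$ for $l>m$ and $T^{(a)}_{jk}=\alpha_{|j-k|}$. A second symbol $b$ has coefficients $\beta_l$. We study the GEVP

$$
Ay=\lambda By,\tag{2.1}
$$

where $A$ and $B$ differ from $T^{(a)}$ and $T^{(b)}$ in the two diagonal corners. The pencil is *regular* if $\det(A-\lambda B)\not\equiv0$. With $f=a/b$, formula (1.1) reads $\lambda_j=f(2\cos\theta_j)$.

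### 2.2 Toeplitz-plus-Hankel matrices

Call a polynomial $p(z)=\sum_l p_lz^l$ *admissible* if $p(0)=1$ and $p$ has no factor $1-x_0z+z^2$ with $x_0\in\mathbb C$. Expand $\rho_p=\tilde p/p=\sum_l\rho_{p,l}z^l$ at $z=0$, and define the Hankel matrix

$$
H^{(a,p)}_{jk}=\mathrm{CT}\,[z^{j+k}\rho_p\,a]=\sum_l\rho_{p,l}\,\alpha_{|j+k+l|}.
$$

Its entries vanish for $j+k>m+\deg p$. For admissible $p,q$, define the $n\times n$ matrices

$$
M^{(a)}=T^{(a)}-H^{(a,p)}-JH^{(a,q)}J,\qquad W=M^{(1)}.\tag{2.2}
$$

Row $k$ of $W$ is a row of the identity whenever $\deg p\le k\le n+1-\deg q$. We also use the following polynomials in $x$:

$$
P_j=\frac{z^{-j}p-z^j\tilde p}{z^{-1}-z},\qquad
Q_j=\frac{z^{-j}q-z^j\tilde q}{z^{-1}-z},\qquad
\chi=\frac{z^{-n-1}pq-z^{n+1}\tilde p\tilde q}{z^{-1}-z}.
$$

**Theorem 2.1 (Eigenpairs for two admissible polynomials).** *Let $p,q$ be admissible, $s=\deg(pq)$, $m\ge1$ and $n\ge\max(1,m+s-2)$. Then $W$ is invertible and $\chi$ is monic of degree $n$. Denote its zeros, called nodes, by $x_1,\dots,x_n$, and put*

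$$
v_\nu=(P_1(x_\nu),\dots,P_n(x_\nu))^T,\qquad y_\nu=W^{-1}v_\nu .
$$

*Then $y_\nu\neq0$, and every symbol $a$ of bandwidth at most $m$ satisfies*

$$
\det M^{(a)}=\det W\prod_{\nu=1}^n a(x_\nu),\qquad M^{(a)}y_\nu=a(x_\nu)v_\nu .\tag{2.3}
$$

*In particular, let $A=M^{(a)}$ and let $B=M^{(b)}$ be invertible. The eigenvalues of (2.1), with algebraic multiplicity, are $f(x_1),\dots,f(x_n)$, and $y_\nu$ is an eigenvector for $f(x_\nu)$. These vectors form a basis if the nodes are distinct.*

*Proof.* We have $s\le n+1$. Hence $\chi$ is monic of degree $n$, and $P_j,Q_j$ have degree below $n$ for $1\le j\le n$.

Suppose that $\sum_{j=1}^n g_jP_j=0$, and put $g(z)=\sum_jg_jz^j$. Then $g/p$ is invariant under $z\mapsto1/z$. It is therefore a rational function of $x$, and it vanishes at $x=\infty$ because $g(0)=0$. A pole at a finite $x_0$ would force $z(x-x_0)=1-x_0z+z^2$ to divide $p$. Thus $g=0$. It follows that $P_1,\dots,P_n$ is a basis of $\mathbb C[x]/(\chi)$, and so is $Q_1,\dots,Q_n$.

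On this quotient, let $\langle g_1,g_2\rangle$ be the sum of the finite residues of $g_1g_2/\chi$. The form is nondegenerate, since $\langle x^i,x^k\rangle$ is $0$ for $i+k<n-1$ and $1$ for $i+k=n-1$. Substituting $x=z+z^{-1}$ in the integral over a large contour gives

$$
\langle g_1,g_2\rangle=\mathrm{CT}\,[(z^{-1}-z)g_1g_2/\chi].
$$

With $\omega=z^{2n+2}\rho_p\rho_q$, the definitions give

$$
(z^{-1}-z)\frac{P_jQ_{n+1-k}}{\chi}
=\frac{z^{k-j}-z^{j+k}\rho_p-z^{2n+2-j-k}\rho_q+z^{j-k}\omega}{1-\omega}.\tag{2.4}
$$

At $z=0$, the function $\omega$ has order $2n+2-s$. Every term of the expansion of (2.4) that contains $\omega$ therefore has order at least $n+3-s>m$. Multiplying by $a$ and taking constant terms, we obtain

$$
M^{(a)}_{jk}=\langle P_j,\;a\,Q_{n+1-k}\rangle .\tag{2.5}
$$

The case $a=1$ shows that $W$ is invertible. In general, $W^{-1}M^{(a)}$ represents multiplication by $a$ in the basis $Q_n,\dots,Q_1$. This gives the determinant in (2.3).

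Let $y\ne0$ be the coordinate vector of $\chi/(x-x_\nu)$ in that basis. By (2.5), $M^{(a)}y=a(x_\nu)v_\nu$, and the case $a=1$ gives $y=y_\nu$. The statements on (2.1) follow by applying (2.3) to $a-\lambda b$. For distinct nodes, the polynomials $\chi/(x-x_\nu)$ are linearly independent. ∎

The nodes depend only on $n$ and the product $pq$. They are explicit when

$$
p=p_*\prod_{i=1}^r(1-u_iz),\qquad q=q_*\prod_{i=1}^r(1-z/u_i),\qquad p_*,q_*\in\{1,\,1+z,\,1-z,\,1-z^2\}.\tag{2.6}
$$

Here $r\ge0$ is arbitrary, and the $u_i$ are nonzero complex numbers with $u_iu_k\ne1$ for all $i,k$. Both polynomials are then admissible.

**Theorem 2.2 (Analytical eigenvalues and eigenvectors).** *In Theorem 2.1, let $p,q$ be given by (2.6), and let $B$ be invertible. Put $h=1/(n+1-s/2)$. Let $\delta=\frac12$ if exactly one of $p_*,q_*$ vanishes at $1$, and let $\delta=0$ otherwise. The eigenvalues of (2.1), with algebraic multiplicity, are:*

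1. *the numbers (1.1), for all $\theta_j=(j-\delta)\pi h$ in $(0,\pi)$ with $j\in\mathbb Z$;*
2. *the numbers $f(u_i+u_i^{-1})$, $i=1,\dots,r$;*
3. *$f(2)$ if $p_*(1)=q_*(1)=0$, and $f(-2)$ if $p_*(-1)=q_*(-1)=0$.*

*Eigenvectors are given by Theorem 2.1. For the first group they can be taken as*

$$
y_j=W^{-1}\Big(\sum_lp_l\sin\big((k-l)\theta_j\big)\Big)_{k=1}^n .
$$

*Proof.* With $\kappa=(-1)^{2\delta}$ we have $\tilde p\tilde q=\kappa z^{-s}pq$. Hence

$$
z^n\chi=\frac{p(z)q(z)\,(1-\kappa z^{2n+2-s})}{1-z^2}.
$$

The nonreal zeros of the binomial give the first group. The factors $(1-u_iz)(1-z/u_i)$ give the second. At $z=\pm1$, the product $pq$ has order $0$, $1$ or $2$, and the binomial vanishes exactly when this order is even. This gives the third group. Finally, $\sin\theta\,P_k(2\cos\theta)=\sum_lp_l\sin((k-l)\theta)$. ∎

As an example, take $m=2$, $n\geq6$, $p=1+tz^3$ and $q=1+z^3/t$, where $t\ne0,\pm1$. The Hankel corner is

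$$
H^{(a,p)}=\begin{bmatrix}
t\alpha_1+(1-t^2)\alpha_2&t\alpha_0&t\alpha_1&t\alpha_2\\
t\alpha_0&t\alpha_1&t\alpha_2&0\\
t\alpha_1&t\alpha_2&0&0\\
t\alpha_2&0&0&0
\end{bmatrix}\oplus0,
$$

and $H^{(a,q)}$ is obtained by replacing $t$ with $1/t$. Whatever the value of $t$, formula (1.1) with $\theta_j=j\pi/(n-2)$ gives $n-3$ eigenvalues. The remaining three are the values of $f$ at the zeros of $x^3-3x+t+t^{-1}$.

The family also contains real definite problems with any number of parameters. Take $p_*=1-z$ and $q_*=1$. Choose $u_i>0$ so that $u_i+u_i^{-1}$ increases strictly with $i$, with $u_i<1$ for odd $i$ and $u_i>1$ for even $i$. The nodes are simple and correspond to $z=e^{\iota\theta_j}$ and $z=1/u_i$. At these points $Q_{n+1-k}=-z^{-n-1}(q/\tilde p)P_k$, so (2.5) becomes

$$
M^{(b)}=\sum_\nu\mu_\nu\,b(x_\nu)\,v_\nu v_\nu^T,\qquad
\mu_\nu=\frac{(z^{-1}-z)^2}{z\,\tilde p(z)\,\frac{d}{dz}\big[p(z)(1+z^{2/h})\big]} .
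$$

At $z=e^{\iota\theta_j}$, the weight is $2h\sin^2\theta_j/|p(z)|^2$. At $z=1/u_i$, it has the sign of $(-1)^{i-1}(1-u_i^2)$. All weights are positive, so $B$ is positive definite whenever $b$ is positive at the nodes.

**Remark 2.3.** The choices $p=q=1$, $1+z$ and $1-z$ give $\rho_p=1$, $z^{-1}$ and $-z^{-1}$. These are sets 1, 2 and 4 of [5]. The choice $p=q=1-z^2$ gives set 3 after the first and last rows and columns are halved. If the entries are defined by (2.5) instead of (2.2), the proof works for every bandwidth, provided that $\deg p,\deg q\le n$. This also covers the extreme case $m=n-1$ of set 3.

### 2.3 Toeplitz matrices with arbitrary symmetric corners

Let $a,b$ be coprime, with $m=\max(\deg a,\deg b)\ge1$. Fix $d\ge m$ and four symmetric $d\times d$ matrices $E_a,E_b,E_a',E_b'$, padded with zeros as needed. For $n\ge2d$, put

$$
A_n=T^{(a)}+E_a+JE_a'J,\qquad B_n=T^{(b)}+E_b+JE_b'J.\tag{2.7}
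$$

The corners need not be Hankel, nor related to the symbols. Let $\mathcal N(n)$ be the number of $\theta\in[0,\pi]\cap\pi\mathbb Q$ for which $f(2\cos\theta)$ is a finite eigenvalue of $(A_n,B_n)$.

The polynomial $z^m(a-\lambda b)$ is irreducible in $\mathbb C(\lambda)[z]$, because it is linear in $\lambda$ with coprime coefficients. It has $2m$ distinct roots $z_1^{\pm1},\dots,z_m^{\pm1}$ in an algebraic closure $\mathbb K$ of $\mathbb C(\lambda)$, and the Galois group permutes them transitively. We call the coprime pair $(a,b)$ *nonresonant* if $z_1^{e_1}\cdots z_m^{e_m}$, with integer exponents, is constant only when all $e_i=0$.

**Lemma 2.4 (Criteria for nonresonance).** *A coprime pair is nonresonant in each of the following cases:*

* *(a) $\alpha_m\beta_{m-1}\ne\alpha_{m-1}\beta_m$;*
* *(b) $b=1$, $a$ is real, and there is $x_*\in(-2,2)$ with $a'(x_*)\ne0$ and $a(x)\ne a(x_*)$ for all other $x\in[-2,2]$.*

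*Proof.* By transitivity, it suffices to find one index whose exponent is zero in every relation.

In case (a), $\beta_ma-\alpha_mb$ has degree exactly $m-1$. As $\lambda\to\alpha_m/\beta_m\in\mathbb C\cup\{\infty\}$, exactly one pair $z_i^{\pm1}$ tends to $0$ and $\infty$. The other roots have finite nonzero limits, so $e_i=0$.

In case (b), move $x_*$ slightly so that $a(x_*)$ is not a branch point. Near this value, label the roots so that $|z_i|<1$ for $i\ge2$, while $|z_1|<1$ above the real axis and $|z_1|>1$ below it. No root meets the unit circle for nonreal $\lambda$. As $\lambda\to\infty$, the roots inside the circle have size comparable to $|\lambda|^{-1/m}$. Continuing a relation to infinity in each half-plane gives $\pm e_1+\sum_{i\ge2}e_i=0$. Hence $e_1=0$. ∎

We use two operations, at either end and independently of $n$.

* A *corner congruence* replaces $(A,B)$ by $(C^TAC,C^TBC)$, where $C$ is invertible and equals the identity outside a fixed corner block.
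* A *deflation* applies if the first column of $A-\lambda B$ has a single nonzero entry, in row $1$ or row $2$. It deletes the first row and column, or the first two rows and columns, respectively.

Both preserve the form (2.7), with a new $d$. They change the determinant only by a factor independent of $n$.

The left corner defines semi-infinite matrices $A=T^{(a)}+E_a$ and $B=T^{(b)}+E_b$, and similarly for the right corner. A *pure wave* of a corner is a sequence $\psi=(\psi_j)_{j\ge1}$ of rational functions of $x$, not eventually zero, such that

$$
b(x)A\psi=a(x)B\psi,\qquad \psi_{j+1}+\psi_{j-1}=x\psi_j\quad\text{for all large }j.\tag{2.8}
$$

**Theorem 2.5 (Classification).** *Let $(a,b)$ be nonresonant, and let the symmetric pencils (2.7) be regular for all large $n$. The following are equivalent.*

* *(i) For some $\epsilon>0$, $\mathcal N(n)\ge n^\epsilon$ for infinitely many $n$.*
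* *(ii) Finitely many corner congruences and deflations transform $(A_n,B_n)$, for all large $n$, into $(M^{(a)},M^{(b)})$ with fixed $p,q$ of the form (2.6).*
* *(iii) There are an integer $s'$, a sign $\kappa$ and a polynomial $\Pi\neq0$ such that, for all large $n$,*

$$
\det(A_n-\lambda B_n)=\Pi(\lambda)\prod_{\substack{0<\theta<\pi\\ e^{\iota(2n+2-s')\theta}=\kappa}}\big(a(2\cos\theta)-\lambda b(2\cos\theta)\big).
$$

*If these conditions hold, both corners have a pure wave. If they fail, $\mathcal N(n)=O(n^\epsilon)$ for every $\epsilon>0$.*

*Proof.* Since $\det W$ is independent of $n$ for large $n$, formula (2.3) and the nodes found in Theorem 2.2 show that (ii) implies (iii). Condition (iii) gives $\mathcal N(n)\ge n-O(1)$, hence (i). It remains to derive (ii) and the pure waves from (i).

**Step 1: a boundary determinant.** For sequences $u,v$, put

$$
\Omega_N^a(u,v)=\sum_{j\le N<k}\alpha_{k-j}(u_jv_k-u_kv_j).
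$$

The symmetry of the semi-infinite matrix $A$ gives, for large $N$,

$$
\sum_{j=1}^N\big(u_j(Av)_j-v_j(Au)_j\big)=\Omega^a_N(u,v).\tag{2.9}
$$

Summing a geometric series, we also find

$$
\Omega_N^a\big((\zeta^j),(z^j)\big)=(z\zeta)^N\,\frac{a(z+z^{-1})-a(\zeta+\zeta^{-1})}{1-(z\zeta)^{-1}}.\tag{2.10}
$$

For $\zeta=1/z$ the value is $(z-z^{-1})a'(x)$.

Let $c=a-\lambda b$. Every solution of $(A-\lambda B)u=0$ over $\mathbb K$ agrees, for $j>d-m$, with a unique sequence

$$
\sum_{i=1}^m(\xi_iz_i^{-j}+\eta_iz_i^j),
$$

which we call its *tail*. Let $\mathcal L\subset\mathbb K^{2m}$ be the space of these tails, and define $\mathcal L'$ in the same way for the right corner.

The first $d$ equations involve $d+m$ unknowns, and each later equation determines one more. The solution space therefore has dimension at least $m$. A nonzero solution with zero tail would make $A_n-\lambda B_n$ singular over $\mathbb K$ for large $n$. Thus $\dim\mathcal L\ge m$.

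By (2.10), the form $\Omega^c_N$ on tails equals

$$
\sum_i\gamma_i(\xi_i\eta_i'-\eta_i\xi_i'),\qquad \gamma_i=(z_i-z_i^{-1})\,c'(z_i+z_i^{-1})\ne0.\tag{2.11}
$$

It is nondegenerate, and it vanishes on $\mathcal L$ by (2.9). Hence $\dim\mathcal L=m$, and likewise $\dim\mathcal L'=m$.

Write bases of these spaces as $\binom UV$ and $\binom{U'}{V'}$, with the $\xi$-coordinates on top. Define

$$
F(w_1,\dots,w_m)=\det\begin{bmatrix}U&DV'\\DV&U'\end{bmatrix},\qquad D=\operatorname{diag}(w_1,\dots,w_m).
$$

A null vector of $A_n-\lambda B_n$ is the same as a left solution and a right solution whose tails agree under $j\mapsto n+1-j$. This means $\xi=D\eta'$ and $D\eta=\xi'$, with $w_i=z_i^{n+1}$. Therefore

$$
\det(A_n-\lambda B_n)=0\iff F(z_1^{n+1},\dots,z_m^{n+1})=0.\tag{2.12}
$$

This holds over $\mathbb K$, so $F\ne0$. It also holds for numerical $\lambda$ outside a finite set independent of $n$, because the ranks and bases used above do not involve $n$. The polynomial $F$ has degree at most two in each variable, and $F(-w)=F(w)$.

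**Step 2: a factor in one variable.** We show that there are integers $k_1$ and $k_2\geq1$, and an element $\varpi\in\mathbb K$, such that

$$
\varpi^{k_2}=z_1^{-k_1},\qquad F(\varpi,w_2,\dots,w_m)\equiv0.\tag{2.13}
$$

Write $\mathrm e(t)=e^{2\pi\iota t}$ and $L=n+1$. Let $\phi$ be Euler's function and $\tau$ the number of divisors, so that $\phi(N)=N^{1-o(1)}$ and $\tau(N)=N^{o(1)}$. All limits are taken along subsequences of the dimensions in (i).

*Conjugate angles.* There are at most $N^2$ roots of unity of order at most $N$. By (i), the nonzero polynomial

$$
\Delta_n(x)=\det\big(b(x)A_n-a(x)B_n\big)
$$

thus vanishes at some $2\cos(2\pi l_0/N)$ with $\gcd(l_0,N)=1$ and $N\ge n^{\epsilon/2}$.

The entries of all the matrices (2.7) generate a finitely generated field. Its intersection with the union of the cyclotomic fields is a number field, so it lies in a fixed $\mathbb Q(\mathrm e(1/k_0))$. We may assume that $R=\gcd(k_0,N)$ is constant. By Galois conjugation, $\Delta_n(2\cos2\pi t)=0$ on

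$$
\mathcal O=\{\,l/N:\ l\in\mathbb Z,\ \gcd(l,N)=1,\ l\equiv l_0\pmod R\,\}.
$$

Since $\deg\Delta_n\le mn$, we have $\phi(N)/R\le2mn$. Consequently $N^{1/2}\le L\le N^\Gamma$ for large $n$ and a fixed $\Gamma$.

There are two cases.

*Case A: for every integer pair $(k_1,k_2)\ne(0,0)$, the number $N'=N/\gcd(N,k_1+k_2L)$ tends to infinity.* The mean of $\mathrm e((k_1+k_2L)t)$ over $\mathcal O$ modulo $1$ is the mean of a primitive additive character modulo $N'$ over the units congruent to $l_0$ modulo $\gcd(R,N')$. Möbius inversion writes the corresponding sum as at most $\tau(N')$ sums over complete progressions. Each of these is zero or has one term. The mean is thus at most $R\,\tau(N')/\phi(N')\to0$ in modulus. By Weyl's criterion, the points $(t,Lt)$, $t\in\mathcal O$, become equidistributed in $(\mathbb R/\mathbb Z)^2$.

*Case B: Case A fails.* Then, along a subsequence, $k_1+k_2L=k_3N$ with fixed integers $k_1$ and $k_2\ge1$, and an integer $k_3$. For $t=l/N$ we have $\mathrm e(Lt)=\mathrm e(k_3l/k_2)\,\mathrm e(-k_1t/k_2)$. Replace $R$ by $Rk_2$ in the definition of $\mathcal O$, and pass to a further subsequence. On $\mathcal O$ we then have

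$$
\mathrm e(Lt)=\varpi(t):=c_0\,\mathrm e(-k_1t/k_2),
$$

where $c_0$ is fixed and $c_0^{k_2}=1$.

In both cases, Möbius inversion shows that an interval $I$ contains $\varrho_N|I|+O(\tau(N))$ points of $\mathcal O$, where $\varrho_N\ge\phi(N)/R$ does not depend on $I$. In particular, the points $t$ become equidistributed.

*An exponential sum.* Let $I\subset(0,1)$ be a compact interval and $g\in C^1(I)$. Let $\vartheta$ be a smooth real function whose derivatives of orders $2\le k\le3\Gamma+2$ do not vanish on $I$. We claim that

$$
\sum_{t\in\mathcal O\cap I}g(t)\,\mathrm e(L\vartheta(t))=o(\phi(N)).\tag{2.14}
$$

We use van der Corput's estimate [17, Theorems 5.9, 5.11 and 5.13]. If $k\ge2$ and a real function $\Phi$ satisfies $\Lambda\le|\Phi^{(k)}|\le C\Lambda$ on an interval of length at most $X$, then the sum of $\mathrm e(\Phi)$ over the integers in that interval is

$$
O_{k,C}\Big(1+X\Lambda^{1/(2^k-2)}+X^{1-2^{2-k}}\Lambda^{-1/(2^k-2)}\Big).
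$$

By partial summation, it suffices to prove (2.14) with $g=1$, uniformly over subintervals of $I$. Möbius inversion gives, for each divisor $d'$ of $N$, either an empty sum or a sum over a progression of $t$ with step $1/X$, where $X=N/\operatorname{lcm}(d',R)$.

If $d'>\sqrt N$, this sum is $O(\sqrt N)$. Otherwise $N^{1/3}\le X\le N$ for large $N$. We can then choose $2\le k\le3\Gamma+2$ with

$$
X^{-3/2}\le LX^{-k}\le X^{-1/2}.
$$

The estimate applies with $\Lambda$ comparable to $LX^{-k}$. Since $3/(2(2^k-2))<2^{2-k}$, it gives $O(N^{1-\delta'})$ for a fixed $\delta'>0$. Summing over the $\tau(N)$ divisors proves (2.14).

*The dominant terms.* Put $z_1=\mathrm e(t)$ and $\lambda=f(2\cos2\pi t)$. Choose a compact interval $I\subset(0,1)$ on which (2.12) holds and on which the $z_i$ and the coefficients of $F$ are analytic. For $\nu=(\nu_2,\dots,\nu_m)$, write

$$
F=\sum_\nu G_\nu(t,w_1)\prod_{i\ge2}w_i^{\nu_i},\qquad
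Z_\nu(t)=\prod_{i\ge2}z_i^{\nu_i}=|Z_\nu(t)|\,\mathrm e(\vartheta_\nu(t)).
$$

Then

$$
\sum_\nu G_\nu(t,\mathrm e(Lt))\,Z_\nu(t)^L=0\qquad(t\in\mathcal O\cap I).\tag{2.15}
$$

Shrink $I$ so that any two of the functions $|Z_\nu|$ are either identical or nowhere equal.

Suppose that $\nu\ne\nu'$ and $|Z_\nu|\equiv|Z_{\nu'}|$. Then $\vartheta=\vartheta_\nu-\vartheta_{\nu'}$ is not a polynomial. Indeed, $\mathrm e(\vartheta)=Z_\nu/Z_{\nu'}$ is algebraic over $\mathbb C(z_1)$, and so is $\vartheta'$. Since $t$ is transcendental over this field, a polynomial $\vartheta$ would be affine. Then $Z_\nu/Z_{\nu'}$ would be a constant times a power of $z_1$, with a rational exponent by algebraicity. This contradicts nonresonance. After shrinking $I$ again, (2.14) applies to all these phase differences, with any linear function added.

In Case A, call $\nu$ active if $G_\nu\not\equiv0$. In Case B, call it active if $G_\nu(t,\varpi(t))\not\equiv0$. Only active indices contribute to (2.15). Suppose that there is one, and let $\mathcal I$ be the set of active indices with the largest $|Z_\nu|$. Dividing (2.15) by the $L$-th power of this modulus gives

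$$
\sum_{\nu\in\mathcal I}G_\nu(t,\mathrm e(Lt))\,\mathrm e(L\vartheta_\nu(t))=o(1)
$$

uniformly on $\mathcal O\cap I$. Take the mean of the squared modulus. The cross terms tend to zero by (2.14). By equidistribution, each diagonal term tends to

$$
\frac1{|I|}\int_I\!\int_0^1|G_\nu(t,\mathrm e(t'))|^2\,dt'\,dt
\qquad\text{or}\qquad
\frac1{|I|}\int_I|G_\nu(t,\varpi(t))|^2\,dt,
$$

in Cases A and B respectively. These limits are positive, which is a contradiction.

Hence no index is active. Since $F\ne0$, we must be in Case B, and (2.13) follows.

**Step 3: decoupling.** Let a Galois automorphism of $\mathbb K$ send $z_1$ to $z_i$. Applied to the entries of sequences, it preserves both solution spaces. If it sends $z_l$ to $z_k^{\pm1}$, it turns the matching conditions with parameters $w$ into those whose $k$-th parameter is the image of $w_l^{\pm1}$. So (2.13) implies that, for each $i$, the polynomial $F$ vanishes on a hyperplane $w_i=\varpi_i\ne0$, with $\varpi_1=\varpi$.

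Because $F$ is even, it also vanishes on $w_i=-\varpi_i$. The degree bound now shows that $F$ is a nonzero multiple of $\prod_i(w_i^2-\varpi_i^2)$ by an element of $\mathbb K$.

In particular, $F(0)=\det U\det U'\ne0$. Choose the bases so that $U=U'$ is the identity, and write $V=S$, $V'=S'$. Then

$$
\det(\mathrm{Id}-DSDS')=\prod_{i=1}^m(1-\varpi_i^{-2}w_i^2).\tag{2.16}
$$

The vanishing of (2.11) on $\mathcal L$ and $\mathcal L'$ says that $\gamma_iS_{ik}=\gamma_kS_{ki}$, and the same for $S'$.

Compare coefficients in (2.16). The coefficient of $w_i^2$ gives

$$
S_{ii}S'_{ii}=\varpi_i^{-2}\ne0.\tag{2.17}
$$

For $i\ne k$, the coefficient of $w_iw_k$ gives $0=S_{ik}S'_{ki}+S_{ki}S'_{ik}=2S_{ik}S'_{ki}$. Thus at least one of the two principal submatrices on $\{i,k\}$ is diagonal. The coefficient of $w_i^2w_k^2$ gives

$$
(S_{ii}S_{kk}-S_{ik}S_{ki})(S'_{ii}S'_{kk}-S'_{ik}S'_{ki})=S_{ii}S_{kk}S'_{ii}S'_{kk},
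$$

so the other one is diagonal too. Hence $S$ and $S'$ are diagonal.

The left corner therefore has a solution with tail $z_1^{-j}+S_{11}z_1^j$. It satisfies (2.8) with $x=z_1+z_1^{-1}$. These linear equations have coefficients in $\mathbb C(x)$, so they have a nonzero solution over that field. This is a pure wave, and its tail is proportional to the one just displayed. The same holds on the right.

**Step 4: the normal form of a corner.** Let $\psi$ be a pure wave, and write $z=z_1$. Scale $\psi$ so that two consecutive entries of its tail are coprime polynomials. By the recurrence, every later consecutive pair has the same property.

For large $N$, the Laurent polynomial $z^N(\psi_{N+1}-z\psi_N)$ is nonzero and independent of $N$. After a constant scaling, write it as $z^\sigma p(z)$, where $\sigma\in\mathbb Z$ and $p$ is a polynomial with $p(0)=1$. Combining this identity with its image under $z\mapsto1/z$ gives

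$$
\psi_j=P_{j-\sigma}\quad\text{for large }j,\qquad S_{11}=-z^{-2\sigma}\rho_p.\tag{2.18}
$$

The polynomial $p$ is admissible, since a factor $z(x-x_0)$ would make all $P_j$ divisible by $x-x_0$.

Put $\varphi=A\psi/a=B\psi/b$, so that $\varphi_j=\psi_j$ for large $j$. For large $N$, define

$$
\mathrm{Bez}(x,x')=\frac{\psi_{N+1}(x)\psi_N(x')-\psi_N(x)\psi_{N+1}(x')}{x-x'},\qquad
K(x,x')=\sum_{j=1}^N\varphi_j(x)\psi_j(x')-\mathrm{Bez}(x,x').
$$

By (2.10) and bilinearity, $\Omega^a_N(\psi(x'),\psi(x))=(a(x)-a(x'))\,\mathrm{Bez}(x,x')$. So (2.9) gives $a(x)K(x,x')=a(x')K(x',x)$, and the same holds for $b$. Since $a/b$ is not constant, $K=0$. That is,

$$
\sum_{j=1}^N\varphi_j(x)\psi_j(x')=\mathrm{Bez}(x,x').\tag{2.19}
$$

The Bezoutian of two coprime polynomials has rank equal to the larger of their degrees [12, Chapter 13]. Here this rank is $N-\sigma$, so (2.19) implies $\sigma\ge0$.

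Suppose that there is a finitely supported constant vector $v\ne0$ for which $Av$ and $Bv$ are multiples of one vector $w$. By regularity they are not both zero, and we may take $w\neq0$ finitely supported. Choose a corner congruence $C$ with first column $v$. If $v^Tw\ne0$, take all its other columns in $\ker w^T$. If $v^Tw=0$, take all its columns except the second in $\ker w^T$. A deflation is now possible.

The first equation forces the first, respectively second, entry of $C^{-1}\psi$ to vanish. The shortened sequence is thus a pure wave of the deflated corner, with the same $p$ and with $\sigma$ lowered by one or two. Since $\sigma\ge0$ always holds, the process stops. We may therefore assume that no such $v$ exists.

Now $\psi$ has no finite pole. Indeed, its leading Laurent coefficient at a pole $x_0$ would be a finitely supported $v\ne0$ with $b(x_0)Av=a(x_0)Bv$. So $\psi$ is polynomial, and so is $\varphi$, because $a$ and $b$ are coprime.

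For large $N$, (2.19) shows that both $(\psi_j)_{j\le N}$ and $(\varphi_j)_{j\le N}$ span exactly the polynomials of degree below $N-\sigma$. Hence the spaces $Y_\psi$ and $Y_\varphi$ of finitely supported linear relations among the entries both have dimension $\sigma$. By symmetry,

$$
(Av)^T\psi=a\,v^T\varphi,\qquad (Bv)^T\psi=b\,v^T\varphi .
$$

Thus $A$ and $B$ map $Y_\varphi$ into $Y_\psi$. If $\sigma>0$, some nontrivial combination of these two maps has a kernel, which we have excluded. So $\sigma=0$, and both families are bases of $\mathbb C[x]$.

By the proof of Theorem 2.1, $P=(P_j)_{j\ge1}$ is also a basis. Hence $\varphi=C^TP$ for an invertible $C$ that equals the identity outside a finite block.

Consider the semi-infinite matrices $A^p=T^{(a)}-H^{(a,p)}$, $B^p=T^{(b)}-H^{(b,p)}$ and $W^p=\mathrm{Id}-H^{(1,p)}$. The last one is invertible, by Theorem 2.1 with $q=1$. The functionals

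$$
\ell_k(g)=\mathrm{CT}\,[z^k(z^{-1}-z)g/p]
$$

satisfy $\ell_k(aP_j)=A^p_{jk}$, $\ell_k(bP_j)=B^p_{jk}$ and $\ell_k(P_j)=W^p_{jk}$. So $\psi^p=(W^p)^{-1}P$ is the basis dual to the $\ell_k$. Expanding $aP_j$ and $bP_j$ in this basis gives

$$
A^p\psi^p=aP,\qquad B^p\psi^p=bP.
$$

Thus (2.19) also holds for the pair $(P,\psi^p)$, with the same right-hand side. It follows that $C\psi=\psi^p$, and then

$$
C^TA^pC\,\psi=a\,C^TP=a\varphi=A\psi .
$$

The entries of $\psi$ are linearly independent, so $A=C^TA^pC$. In the same way, $B=C^TB^pC$.

**Step 5: matching the corners.** Step 4 produces admissible polynomials $p$ and $q$ at the two ends. By (2.13), (2.17) and (2.18), a positive power of $\rho_p\rho_q$ is a monomial. Hence $u$ and $1/u$ have the same multiplicity as zeros of $pq$, for every $u\ne0$.

By admissibility, $\pm1$ are at most simple zeros of each factor, and neither factor vanishes at both $u$ and $1/u$ when $u\ne\pm1$. This is exactly the form (2.6), and (ii) is proved. ∎

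### 2.4 Polynomial eigenvalue problems

The nodes and the vectors $y_\nu$ do not depend on the symbols. The construction therefore extends the polynomial result of [5] as well.

**Theorem 2.6 (Analytical solutions in the polynomial case).** *Let $p,q,m,n$ be as in Theorem 2.1, and let $a_0,\dots,a_k$ be symbols of bandwidth at most $m$. Then*

$$
\det\sum_{i=0}^k\lambda^iM^{(a_i)}=\det W\prod_{\nu=1}^n\sum_{i=0}^k\lambda^ia_i(x_\nu).
$$

*Every root of the $\nu$-th factor is an eigenvalue with eigenvector $y_\nu$. For the pairs (2.6), the nodes are those found in Theorem 2.2.*

*Proof.* The map $a\mapsto M^{(a)}$ is linear. Apply (2.3) to $\sum_i\lambda^ia_i$. ∎

## 3 Persymmetric, Toeplitz and isogeometric matrices

The classification explains why exactly four sets appear in [5].

**Theorem 3.1 (Persymmetric matrices).** *In Theorem 2.5, assume that $E_a'=E_a$ and $E_b'=E_b$. Then (i) holds if and only if corner congruences and deflations reduce the pencils to one of the four sets in [5, Theorems 2.1–2.4].*

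*Proof.* Under (i), we can perform the same operations at both ends, so $p=q$. In (2.6) this forces $r=0$, and Remark 2.3 identifies the four remaining cases. The converse follows from Theorem 2.5. ∎

We next treat two standard families that lie on the other side of the dichotomy.

**Theorem 3.2 (Matrices with few sampled eigenvalues).** *In each of the following cases, $\mathcal N(n)=O(n^\epsilon)$ for every $\epsilon>0$.*

1. *$A_n=T^{(a)}$ and $B_n=T^{(b)}$, where $(a,b)$ is nonresonant, $m\ge2$, and the pencil is regular for large $n$.*
2. *$A_n$ and $B_n$ are the Galerkin stiffness and mass matrices of $-u''=\lambda u$ with Dirichlet conditions, for the full space of $C^{m-1}$ splines of degree $m\ge3$ on elements of unit length.*

*Proof.* In case 1, extend a pure wave by $\psi_0=\dots=\psi_{1-m}=0$. This sequence and its tail satisfy the same recurrence of order $2m$, whose outer coefficients are nonzero in $\mathbb C(x)$. They therefore agree for all $j\ge1-m$. The tail satisfies a three-term recurrence and vanishes at $0$ and $-1$, so it is zero. Thus there is no pure wave, and Theorem 2.5 applies.

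In case 2, the matrices in the B-spline basis have the form (2.7) for large $n$, and $B_n$ is positive definite. Let $\mathcal B$ be the cardinal B-spline of degree $2m+1$. Then $\alpha_l=-\mathcal B''(m+1-l)$ and $\beta_l=\mathcal B(m+1-l)$; see [11]. Put $s_l(\theta)=\sum_{\omega\in\theta+2\pi\mathbb Z}\omega^{-l}$. Poisson summation gives

$$
a(2\cos\theta)=\big(2\sin\tfrac\theta2\big)^{2m+2}s_{2m},\qquad
b(2\cos\theta)=\big(2\sin\tfrac\theta2\big)^{2m+2}s_{2m+2}.
$$

We first check nonresonance. We have $s_l'=-ls_{l+1}$ and $s_2(\pi+\iota t)=1/(4\cosh^2(t/2))$. So, on the line $\theta=\pi+\iota t$, each nontrivial real combination of $s_{2m}$ and $s_{2m+2}$ is the $(2m-2)$-th derivative of a real function that decays at both ends together with its derivatives. By Rolle's theorem, it changes sign at least $2m-2$ times.

This combination is even in $t$. Hence every nontrivial real combination of $a$ and $b$ changes sign at least $m-1$ times on $x<-2$. As its degree is at most $m$, all its zeros are real and simple. A common zero of $a$ and $b$ would be a multiple zero of one such combination, so $a$ and $b$ are coprime. Moreover,

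$$
\alpha_{m-1}/\alpha_m=2^{2m-1}-2m-2\ne2^{2m+1}-2m-2=\beta_{m-1}/\beta_m,
$$

and Lemma 2.4(a) applies.

Suppose that there is a pure wave. For all but finitely many $\theta\in(0,\pi)$, it gives a nonzero spline $u$ on $[0,\infty)$ with $u(0)=0$ and

$$
\int_0^\infty(u'v'-\lambda uv)\,dt=0,\qquad\lambda=s_{2m}/s_{2m+2},\tag{3.1}
$$

for every compactly supported spline $v$ with $v(0)=0$.

Expand $u$ in the translates of the cardinal B-spline of degree $m$. Testing (3.1) with the translates supported in $[0,\infty)$ gives the Toeplitz recurrence for the coefficients. As in case 1, for generic $\theta$ they then satisfy the three-term recurrence throughout. By Poisson summation, $u$ is a combination of $\sum_\omega\omega^{-m-1}\sin\omega t$ and $\sum_\omega\omega^{-m-1}\cos\omega t$. Since $u(0)=0$ and $s_{m+1}(\theta)>0$, only the first series occurs.

Take $v$ equal to $t^2/2$ on $[0,1]$. Integration by parts gives

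$$
\int_0^\infty v\sin\omega t\,dt=-\omega^{-3}+C(\theta)\,\omega^{-m-1},\qquad\omega\in\theta+2\pi\mathbb Z,
$$

where $C(\theta)$ collects the jumps of $v^{(m)}$. In (3.1), the term containing $C(\theta)$ cancels because $s_{2m}=\lambda s_{2m+2}$. What remains is $s_{m+2}=\lambda s_{m+4}$. Hence

$$
\theta^{3m+4}\,\big(s_{m+2}\,s_{2m+2}-s_{m+4}\,s_{2m}\big)\equiv0.\tag{3.2}
$$

Near $\theta=0$, we have $\theta^ls_l=1+c_l\theta^l+\cdots$ for even $l$ and $\theta^ls_l=1-c_l\theta^{l+1}+\cdots$ for odd $l$, with $c_l>0$. For even $m\ge4$, the coefficient of $\theta^{m+2}$ in (3.2) is therefore positive. For odd $m\ge3$, the coefficient of $\theta^{m+3}$ is negative. This contradiction shows that there is no pure wave, and Theorem 2.5 applies again. ∎

**Remark 3.3.** Both thresholds in Theorem 3.2 are sharp. Tridiagonal Toeplitz pencils and linear splines belong to set 1 of [5], and quadratic splines belong to set 2.

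Nonresonance cannot simply be dropped from Theorem 2.5. For $a=x^2-2$ and $b=1$, the matrix $T^{(a)}$ splits into two tridiagonal Toeplitz matrices. Condition (i) then holds, although the argument of case 1 shows that there is no pure wave.

## 4 Concluding remarks

Formula (1.1) holds, apart from explicit eigenvalues independent of $n$, for Toeplitz-plus-Hankel problems with arbitrarily many boundary parameters. For regular symmetric pencils with nonresonant symbols, every fixed corner correction that produces this formula reduces to one of these problems. In particular, maximally smooth Dirichlet IGA of degree at least three needs a boundary correction before its eigenvalues can take the form (1.1).

The converse concerns samples of the symbol at rational multiples of $\pi$, and it does not exclude closed formulas of other kinds. We have not classified resonant symbols, nonsymmetric corners or block Toeplitz pencils. We also do not know whether the bound $O(n^\epsilon)$ can always be replaced by a constant.
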